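\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{theorem}{section}
\newcommand{\xe}{x_{\mathrm{end}}}
\newcommand{\ye}{y_{\mathrm{end}}}

\title{Unbounded Temporal Integration in a Fixed Leaky Circuit:\\ Turing Completeness with Exact Real Weights\\ and Reset by Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite networks of leaky integrate-and-fire neurons in discrete time, with reset by subtraction, self-connections, real weights and no noise. Every potential shrinks by the same factor $\lambda<1$ at every step, and neurons communicate only by binary spikes. We ask how much of a spike train such a network can still use after the train has ended.

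We show that it can use all of it. For every $\lambda\in(0,1)$ and every Turing machine, one finite network receives a spike train of any length $T$ followed by an end signal, and then, with no further input, emits the output of the machine bit by bit. A computation of $\tau$ steps takes time $2^{O(T+\tau)}$. The parameters are built from $\lambda$ and one explicit real constant that does not depend on the machine. In particular, a fixed number of neurons can count or replay arbitrarily long spike trains in time $2^{O(T)}$. We also prove that for algebraic $\lambda$, every fixed network needs time $2^{\Omega(T)}$ for replay, whatever its real weights are.
\end{abstract}

\section{Introduction}
A membrane potential decays within a fraction of a second, while the stimuli that a brain has to interpret can last much longer. Lynch and Wang \cite{LW19} asked how a circuit made of such short-lived parts can process information over a long time range. For neurons that keep no potential from one step to the next, they counted the spikes in a window of length $T$ with $O(\log T)$ neurons. Hitron and Parter \cite{HP19} independently obtained the same size with a longer delay. This size cannot be improved, since a memoryless network of $n$ neurons has only $2^n$ states. Every such circuit is built for a particular time range.

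Lynch and Wang also raised the opposite model, in which potentials never decay. They suggested that it may need other mechanisms for turning potentials into spikes, and that the two models may follow different principles of computation. Without decay a potential can serve as an unbounded counter. The standard neuron model lies between the two extremes: the potential is multiplied by a leak factor $\lambda\in(0,1)$ at each step. One would expect it to behave like the memoryless model. The potentials are bounded, and two runs with the same spikes approach each other exponentially fast. No neuron can pass its potential to another, and there is no linear gain with which to restore a fading trace.

In this paper, we show that with exact real weights and reset by subtraction, this expectation is wrong for every leak. A fixed leaky network can compute any computable function of an arbitrarily long spike train, at the price of exponential time. For algebraic leaks we show that exponential time is needed even to repeat the train. The construction relies on exact arithmetic. It describes the power of the model, and we do not propose it as a biological mechanism.

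The idea is as follows. An input received at time $j$ leaves a trace $\lambda^{t-j}$ at time $t$. A neuron can report the sign of its most recent trace at any later time. To reach the older traces it must first cancel the recent one, and so it must subtract an exponentially small amount using only spikes of constant weight. We show that a single neuron, tuned to fire at the rate $(\sqrt5-1)/2$, produces the spike trains that do this. If it is started at time $j$, then its net input between two consecutive Fibonacci times has almost exactly the effect of one pulse delivered \emph{at time $j$}. We then show how to move $j$ in both directions long after time $j$ has passed. The past time steps become the cells of a stack, and this neuron becomes its head.

The remainder of this section gives the model (\autoref{sec:model}), the problems (\autoref{sec:problem}) and the results (\autoref{sec:main}).

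\subsection{Model}\label{sec:model}
Fix $\lambda\in(0,1)$ and put $\beta=1/\lambda$. A network has finitely many neurons, and $z^{(t)}\in\{0,1\}$ indicates whether neuron $z$ fires at time $t$. Each non-input neuron $z$ starts with $v_z^{(0)}=z^{(0)}=0$, and for $t\ge1$
\begin{equation}\label{eq:model}
v_z^{(t)}=\lambda\bigl(v_z^{(t-1)}-z^{(t-1)}\bigr)+\sum_y w_{yz}\,y^{(t-1)}+b_z,
\qquad z^{(t)}=\Theta\bigl(v_z^{(t)}-1\bigr).
\end{equation}
Here $\Theta(a)=1$ for $a>0$ and $\Theta(a)=0$ for $a\le0$. The weights $w_{yz}$ and biases $b_z$ are real numbers, which we call the \emph{parameters}. As in \cite{LW19}, self-connections are allowed and a neuron may have outgoing weights of both signs. This is the usual discrete-time leaky integrate-and-fire neuron with reset by subtraction (see \cite{Esh23}). Applying the reset after the leak would only change $w_{zz}$. Setting $\lambda=0$ in \eqref{eq:model} gives the model of \cite{LW19}.

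\subsection{Problem Statement}\label{sec:problem}
A fixed set of neurons cannot display unboundedly many answers at a single time, and it cannot have the input length built in. We therefore use an end signal and serial output. There are two input neurons $x,\xe$ and three output neurons $y_0,y_1,\ye$. A word $\xi=\xi_0\dotsm\xi_{T-1}\in\{0,1\}^T$ is presented by setting $x^{(t)}=\xi_t$ for $t<T$ and $x^{(t)}=0$ afterwards. The neuron $\xe$ fires at time $T$ only.

A network \emph{computes} a partial function $f:\{0,1\}^*\to\{0,1\}^*$ if the following hold for every $\xi$.
\begin{enumerate}
\item The output neurons are silent up to and including time $T$, and $y_0,y_1$ never fire together.
\item The neuron $\ye$ fires at some time if and only if $f(\xi)$ is defined. In that case, the spikes of $y_0$ and $y_1$ before the first spike of $\ye$, read as $0$ and $1$, spell $f(\xi)$.
\end{enumerate}
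The network takes \emph{time} $t'$ on $\xi$ if $\ye$ first fires at time $T+t'$.

We single out three functions. \emph{Total Spikes Counting (TSC)} returns the number of ones in $\xi$, in binary. \emph{First Consecutive Spikes Counting (FCSC)} returns the length of the first block of ones, in binary. These are the problems of \cite{LW19} with no bound on $T$. \emph{Replay} returns $\xi$ itself. It corresponds to the general temporal coding that Lynch and Wang suggest as an extension.

\subsection{Main Theorems}\label{sec:main}
Let $\alpha=(\sqrt5-1)/2$ and define
\begin{equation}\label{eq:rho}
\rho=(1-\lambda)\sum_{k\ge2}\lambda^{k-2}\bigl(\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor\bigr),
\qquad K=\mathbb Q(\lambda),\qquad V=K+K\rho .
\end{equation}
For $\lambda=1/2$ we get $\rho=0.7098\ldots$, whose binary digits $10110101\ldots$ form the Fibonacci word.

\begin{theorem}\label{thm:main}
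For every $\lambda\in(0,1)$ and every multitape Turing machine $M$, there is a network with leak $\lambda$ and parameters in $V$ that computes the same partial function as $M$. If $M$ halts after $\tau$ steps on an input of length $T$, the network takes time $2^{O(T+\tau)}$. The implied constant depends on $\lambda$ and $M$.
\end{theorem}

\begin{corollary}\label{cor:count}
For every $\lambda\in(0,1)$, each of TSC, FCSC and Replay is computed by one network with parameters in $V$, for all input lengths $T$, in time $2^{O(T)}$.
\end{corollary}

\begin{corollary}\label{cor:undec}
For every $\lambda\in(0,1)$, there is a network with parameters in $V$ for which it is undecidable, given the input word, whether $\ye$ ever fires. It is also undecidable whether the firing pattern of this network is eventually periodic.
\end{corollary}

For algebraic leaks, the exponential dependence on $T$ in Theorem \ref{thm:main} cannot be avoided.

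\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,1)$ be algebraic. If a network with leak $\lambda$ and arbitrary real parameters computes a total injective function, then its worst-case time on inputs of length $T$ is $2^{\Omega(T)}$, where the implied constant depends on the network. In particular, the time needed for Replay is $2^{\Theta(T)}$.
\end{theorem}

\section{Leaky Registers with Finite Control}
We first show that a network can act as a finite automaton attached to leaky registers. The later sections work only with this description. Every network we build contains a neuron $u$ with bias $2$ and no incoming connections. By \eqref{eq:model}, $u$ fires at all times $t\ge1$.

\subsection{First Stage: Comparators and Gates}
If $A$ is an affine function of the firing indicators of the network, we write $A^{(t)}$ for its value at time $t$. In the next lemma, $A$ may involve any neuron, including $z$.

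\begin{lemma}\label{lem:gate}
Given an affine function $A$ and a real number $a$, we can add finitely many neurons so that a new neuron $z$ follows either one of these rules for all $t\ge1$:
\begin{enumerate}
\item (Comparator) $z^{(t)}=\Theta(g^{(t)}-a)$, where $g^{(0)}=0$ and $g^{(t)}=\lambda g^{(t-1)}+A^{(t-1)}$.
\item (Gate) $z^{(t)}=\Theta(A^{(t-1)})$.
\end{enumerate}
The new parameters are $K$-linear combinations of $1$, $a$ and the coefficients of $A$.
\end{lemma}
\begin{proof}
\textbf{Case (1):} Choose the parameters of $z$ so that
\[
\sum_y w_{yz}\,y+b_z=A+(1-a)(1-\lambda u)+\lambda z .
\]
The last term cancels the reset. Induction gives $v_z^{(t)}=g^{(t)}+1-a$ for $t\ge1$.

\textbf{Case (2):} Write $A=a_0+\sum_y a_y y$. For each $y$ in this sum, add a comparator $y'$ with affine function $y-\lambda y'$ and $a=1/2$. By induction, its sequence $g$ satisfies $g^{(t)}=y'^{(t)}=y^{(t-1)}$ for $t\ge1$. Put $A'=a_0u+\sum_y a_yy'$, so that $A'^{(0)}=0$ and $A'^{(t)}=A^{(t-1)}$ for $t\geq 1$. Let $z$ be a comparator with affine function $A-\lambda A'$ and $a=0$. By induction, its sequence $g$ equals $A'^{(t)}$, as required.
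\end{proof}

\subsection{Second Stage: Control Network}
A \emph{register machine} has finitely many states, finitely many real registers, and a finite list of \emph{tests} of the form ``$r>a$'', where $r$ is a register and $a$ is a constant. The registers start at $0$, and the initial state is never entered again. The \emph{view} $\nu_t$ at time $t$ consists of the current state, the current results of all tests, and the pair $(x^{(t-1)},\xe^{(t-1)})$, which we take to be $(0,0)$ for $t=0$. A fixed table assigns to each view the next state, the output signals, and a real \emph{digit} $d_r(\nu)$ for each register $r$. The registers are updated by
\[
r^{(t+1)}=\lambda r^{(t)}+d_r(\nu_t).
\]
We say that the machine \emph{feeds} $d_r(\nu_t)$ to $r$ at time $t$.

\begin{lemma}\label{lem:machine}
For every register machine with digits and test constants in $V$, there is a network with parameters in $V$ whose output neurons show at time $t+1$ the output signals of the machine at time $t$.
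\end{lemma}
\begin{proof}
We adapt the standard construction of an automaton from threshold gates \cite{Min67}. For each view $\nu$ we will define an affine function $N_\nu$ such that $N_\nu^{(t)}$ is the indicator of $\nu_t=\nu$.

For each test ``$r>a$'' and each digit $d$ that can be fed to $r$, add a comparator with affine function $\sum_\nu d_r(\nu)N_\nu$ and constant $\beta(a-d)$. If the $N_\nu$ are correct before time $t\ge1$, this comparator fires at time $t$ exactly when $\lambda r^{(t)}+d>a$.

Let $\pi_t$ be the firing pattern of $x$, $\xe$ and these comparators at time $t$. Then $\nu_{t+1}=\operatorname{next}(\nu_t,\pi_t)$ for a fixed function $\operatorname{next}$. Indeed, $\nu_t$ determines the next state and the digits, and the comparators for those digits give the next test results. At $t=0$ the comparators are silent, but the test results at time $1$ are known constants, and $\nu_0$ never recurs.

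For each pair $(\nu,\pi)$, add a gate $n_{\nu,\pi}$ whose affine function is $N_\nu-\frac12$ minus the Hamming distance between $\pi$ and the current pattern. Finally, define
\[
N_{\nu_0}=1-u,\qquad N_\nu=\sum_{\operatorname{next}(\nu',\pi)=\nu}n_{\nu',\pi}\quad(\nu\ne\nu_0).
\]
These functions are correct at time $0$. If they are correct up to time $t$, then $n_{\nu_t,\pi_t}$ is the only one of the gates $n_{\nu,\pi}$ that fires at time $t+1$, so they are correct at time $t+1$. Each output neuron is a gate for the sum of the $N_\nu$ over the views that signal it. Since $V$ is a $K$-vector space containing $1$, all parameters lie in $V$.
\end{proof}

It is convenient to factor out the decay. The \emph{value} of a register $r$ at time $t$ is $\beta^tr^{(t)}$. It has the same sign as $r^{(t)}$, and
\begin{equation}\label{eq:value}
\text{feeding $d$ at time $t$ adds $d\,\beta^{t+1}$ to the value.}
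\end{equation}
Unless we say otherwise, a register is fed $0$, and then its value stays constant. The difficulty is to change a value by a small amount when $t$ is large.

\section{The Fibonacci Clock}
\subsection{A Single Neuron}
Consider the sequence
\[
p_0=0,\qquad p_{n+1}=\lambda p_n+\rho-\Theta(p_n).
\]
This is the neuron of Nagumo and Sato \cite{NS72}, also known as a contracted rotation. Its description by an irrational rotation is classical; see \cite{Bug93} and \cite[Section 5.1]{LN18}. We prove the form that we need.

Let $\varphi_n$ be the representative of $n\alpha$ modulo $1$ in $(\alpha-1,\alpha]$. These points are distinct and dense, with $\varphi_0=0$, $\varphi_1=\alpha$ and $\varphi_2=2\alpha-1$. Put $\gamma=(1-\lambda)\beta^2$. Let $\mu$ be the probability measure that gives mass $\gamma\lambda^k$ to $\varphi_k$ for each $k\ge2$. For $k\ge2$ we have $\Theta(\varphi_k)=\lfloor k\alpha\rfloor-\lfloor(k-1)\alpha\rfloor$. Hence \eqref{eq:rho} says that $\rho=\mu((0,\alpha])$.

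\begin{lemma}\label{lem:orbit}
If $\varphi_n>0$, then $p_n=\mu((0,\varphi_n))$. If $\varphi_n\le0$, then $p_n=-\mu([\varphi_n,0))$.
\end{lemma}
\begin{proof}
Put $G(\varphi)=\mu((\alpha-1,\varphi))-(1-\rho)$. Since $\mu$ has no mass at $0$, we have $G(\varphi)=\mu((0,\varphi))$ for $\varphi>0$ and $G(\varphi)=-\mu([\varphi,0))$ for $\varphi\le0$. By density, $\Theta(G(\varphi))=\Theta(\varphi)$.

The map $S\varphi=\varphi+\alpha-\Theta(\varphi)$ sends $\varphi_k$ to $\varphi_{k+1}$. It translates $(0,\alpha]$ onto $(\alpha-1,\varphi_2]$ and $(\alpha-1,0]$ onto $(\varphi_2,\alpha]$. For a set $Y$ that does not contain $\varphi_2$, we have $\mu(Y)=\lambda\mu(S^{-1}Y)$.

\textbf{Case $\varphi>0$:} We get $\mu((\alpha-1,S\varphi))=\lambda\mu((0,\varphi))$, so $G(S\varphi)=\lambda G(\varphi)+\rho-1$.

\textbf{Case $\varphi\le0$:} We get $\mu([S\varphi,\alpha])=\lambda\mu([\varphi,0])$, so $G(S\varphi)=\lambda G(\varphi)+\rho$.

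Thus $G(\varphi_n)$ satisfies the recurrence for $p_n$, and $G(\varphi_0)=0$.
\end{proof}

Let $F_1=F_2=1$, $F_3=2,\dotsc$ be the Fibonacci numbers. The identity $F_k\alpha-F_{k-1}=(-1)^{k+1}\alpha^k$ gives $\varphi_{F_k}=(-1)^{k+1}\alpha^k$ for $k\ge3$. The next lemma is the standard best approximation property of these numbers.

\begin{lemma}\label{lem:best}
If $k\ge3$, $1\le n<F_{k+2}$ and $n\notin\{F_k,F_{k+1}\}$, then $|\varphi_n|>\alpha^k$.
\end{lemma}
\begin{proof}
Write $\varphi_n=n\alpha-m$. The vectors $(F_k,F_{k-1})$ and $(F_{k+1},F_k)$ have determinant $\pm1$, so $(n,m)=a(F_k,F_{k-1})+b(F_{k+1},F_k)$ for some integers $a,b$. Then $|\varphi_n|=\alpha^k|a-b\alpha|$. The assumptions on $n$ leave only two possibilities: $ab<0$, or $b=0$ and $a\ge2$. In both cases $|a-b\alpha|>1$.
\end{proof}

We now rescale the orbit. Define
\[
W_n=\frac{p_n}{\gamma\lambda^n},\qquad \delta_n=\frac{\rho-\Theta(p_n)}{\gamma},\qquad \varepsilon_n=\frac{\lambda^n}{1-\lambda}.
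\]
Then $W_n,\delta_n\in V$ and
\begin{equation}\label{eq:W}
W_{n+1}=W_n+\delta_n\beta^{n+1}.
\end{equation}
The steps of $W_n$ grow exponentially. Nevertheless, it returns alternately to $0$ and $-1$, with exponentially small error.

\begin{theorem}\label{thm:returns}
Let $n\ge4$.
\begin{enumerate}
\item If $n=F_k$ with $k$ odd, then $0<W_n\le\varepsilon_n$.
\item If $n=F_k$ with $k$ even, then $-1-\varepsilon_n\le W_n\le-1$.
\item If $n$ is not a Fibonacci number, then $W_n>1$ or $W_n<-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m_n>0$ be the mass strictly between $0$ and $\varphi_n$, divided by $\gamma\lambda^n$. By Lemma \ref{lem:orbit}, $W_n=m_n$ if $\varphi_n>0$, and $W_n=-1-m_n$ if $\varphi_n<0$.

\textbf{Cases (1) and (2):} The point $\varphi_{F_{k+1}}$ lies on the other side of $0$ from $\varphi_{F_k}$. So by Lemma \ref{lem:best}, every $\varphi_l$ strictly between $0$ and $\varphi_{F_k}$ has $l\ge F_{k+2}$. Therefore $m_n\le\lambda^{F_{k+2}-F_k}/(1-\lambda)\le\varepsilon_n$.

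\textbf{Case (3):} We have $F_{k+1}<n<F_{k+2}$ for some $k\ge3$. By Lemma \ref{lem:best}, one of $\varphi_{F_k},\varphi_{F_{k+1}}$ lies strictly between $0$ and $\varphi_n$. Its index is at least $2$ and less than $n$, so $m_n>1$.
\end{proof}

\subsection{Clock Network}
The machine must also recognize the Fibonacci times. It does so with three shifted copies of $W_n$. Fix an integer $n_0\ge4$ with $\varepsilon_{n_0}\le1/8$. Let $j\ge0$ and $t-j\ge n_0$. Three registers $r_\kappa$, indexed by $\kappa\in\{-\frac12,\frac12,\frac32\}$, form a \emph{clock with origin $j$} at time $t$ if their values are
\[
\beta^j(W_{t-j}+\kappa)+\mathrm{err}_\kappa,\qquad|\mathrm{err}_\kappa|\le1/8 .
\]
To \emph{run} the clock, the machine feeds $(\rho-1)/\gamma$ to all three registers if at least two of them are positive, and feeds $\rho/\gamma$ to all three otherwise. We call the time $j+F_k$ a \emph{tick}. It is an \emph{odd} or an \emph{even} tick according to the parity of $k$.

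\begin{lemma}\label{lem:clock}
While a clock with origin $j$ is run, it remains a clock with origin $j$ and the same errors. The digit fed at time $t$ is $\delta_{t-j}$. With suitable tests, the view at time $t$ tells whether $t$ is an odd tick, an even tick or neither, and it tells the same about $t+1$.
\end{lemma}
\begin{proof}
Since $\beta^j\ge1$, register $r_\kappa$ has the sign of a number within $1/8$ of $W_{t-j}+\kappa$. By Theorem \ref{thm:returns}, the number of positive registers is
\[
3\text{ if }W_{t-j}>1,\qquad 2\text{ at an odd tick},\qquad 1\text{ at an even tick},\qquad 0\text{ if }W_{t-j}<-2 .
\]
This identifies the ticks. At least two registers are positive exactly when $p_{t-j}>0$, so the digit is $\delta_{t-j}$. By \eqref{eq:value} and \eqref{eq:W}, each value increases by $\beta^j(W_{t+1-j}-W_{t-j})$, and the errors do not change. The signs at time $t+1$ are given at time $t$ by the tests ``$r_\kappa>-\beta d$'' for the two possible digits $d$.
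\end{proof}

\section{Simulating a Turing Machine}
The simulation has two stages. We first use clocks to implement a simple programming language. We then write a Turing machine in that language.

\subsection{First Stage: Movable Heads}
A \emph{program} has a finite control, finitely many real \emph{variables} and finitely many \emph{heads}. Each head has an integer position $j$, initially $0$. There are four kinds of instructions.
\begin{itemize}
\item \textsc{Add}: add $w\beta^j$ to a variable, where $j$ is the position of a specified head and $w\in K$ is a constant of the program.
\item \textsc{Move}: change the position of a head by $\sigma\in\{-1,1\}$.
\item \textsc{Test}: branch on the sign of a variable.
\item \textsc{Output}: emit $0$, emit $1$, or halt.
\end{itemize}
An execution is \emph{legal} if all positions stay nonnegative and every variable has absolute value at least $1/4$ whenever it is tested. Fix an integer $\ell$ with $\beta^\ell\ge4$. On input $\xi\in\{0,1\}^T$, the program starts with the variables
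\begin{equation}\label{eq:init}
I_k=\sum_{\substack{0\le t<T\\ t\equiv k\ (\mathrm{mod}\ \ell)}}(2\xi_t-1)\beta^t\quad(0\le k<\ell),\qquad E=\frac{\beta^T}{\beta-1},
\end{equation}
and with all other variables equal to $0$.

\begin{theorem}\label{thm:program}
For every program there are a constant $C$ and a register machine, with digits and test constants in $V$, such that the following holds. On every input with a legal execution, the machine carries out the same sequence of instructions as the program. It begins after time $T$ and finishes the $i$th instruction by time $C^i(T+1)$.
\end{theorem}
\begin{proof}
Each variable is stored as the value of one register. Each head has two triples of registers. Between instructions, one triple is a running clock whose origin is the position of the head. The other is a spare triple with values close to $0$. The finite control remembers which is which. We describe the machine under the assumption that all errors are at most $1/8$, and then verify this assumption.

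\textbf{Loading:} For $t<T$, the machine sees $\xi_t$ at time $t+1$ and feeds $(2\xi_t-1)\lambda^2$ to $I_{t\bmod\ell}$. It sees the end signal at time $T+1$ and feeds $\lambda^2/(\beta-1)$ to $E$. By \eqref{eq:value}, this produces exactly the values \eqref{eq:init}. In parallel, the control counts the first $n_0$ steps. At time $n_0-1$ it feeds $\lambda^{n_0}(W_{n_0}+\kappa)$ to register $r_\kappa$ in the first triple of each head. At time $n_0$ these triples are clocks with origin $0$ and no error, and the machine starts running them. The first instruction begins at time $\max(n_0,T+2)$. We pad every instruction so that it lasts at least four steps.

\textbf{Test and Output:} To test a variable, the machine reads the sign of its register. This is correct because the variable has absolute value at least $1/4$ and the error is at most $1/8$. Emitting a bit uses only the finite control. To halt, the machine enters a final state in which it signals $\ye$ and feeds $0$ to all registers.

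\textbf{Add:} The machine waits for an even tick $j+F_k$ of the clock of the head. At each time from this tick up to, but not including, the next tick $j+F_{k+1}$, it feeds the target register $w$ times the digit that it feeds to the clock. By \eqref{eq:value} and \eqref{eq:W}, the value of the target increases by
\[
w\beta^j\bigl(W_{F_{k+1}}-W_{F_k}\bigr).
\]
By Theorem \ref{thm:returns}, this differs from $w\beta^j$ by at most $2|w|\beta^j\varepsilon_{F_k}$.

\textbf{Move:} Let $(r_\kappa)$ be the running clock, with origin $j$, and let $(r'_\kappa)$ be the spare triple.
\begin{enumerate}
\item Use the \textsc{Add} procedure with $w=\kappa\beta^\sigma$ to give each $r'_\kappa$ the value $\kappa\beta^{j+\sigma}$, up to error.
\item Let $t^*=j+F_k$ be the first odd tick strictly after step 1 has finished. By Lemma \ref{lem:clock}, the machine recognizes it at time $t^*-1$. Run $(r'_\kappa)$ from time $t^*+\sigma$ on, and feed $0$ to $(r_\kappa)$ from time $t^*$ on.

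At time $t^*+\sigma=(j+\sigma)+F_k$, a clock with origin $j+\sigma$ should have the values $\beta^{j+\sigma}(W_{F_k}+\kappa)$. So $(r'_\kappa)$ is such a clock, with an additional error of at most $\beta^{j+\sigma}\varepsilon_{F_k}$. Likewise, each $r_\kappa$ stops at the value $\kappa\beta^j$, with an additional error of at most $\beta^j\varepsilon_{F_k}$.
\item Use the \textsc{Add} procedure with the new clock and $w=-\kappa\beta^{-\sigma}$ to return each $r_\kappa$ to $0$, up to error. The two triples have now exchanged roles.
\end{enumerate}
All digits and test constants used above belong to a finite subset of $V$.

\textbf{Errors:} Consider an instruction that begins at time $t$ with its head at position $j$. Every earlier instruction took at least four steps and moved a head by at most one, so $j\le t/4$. Every Fibonacci number used by the instruction is at least $t-j$, and every origin is at most $j+1$. Hence the instruction changes the error of each register by at most
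\[
C_0\beta^j\lambda^{t-j}\le C_0\lambda^{t/2},
\]
where $C_0$ depends on $\lambda$ and the program but not on $n_0$. Errors change in no other way, by \eqref{eq:value} and Lemma \ref{lem:clock}. Instructions begin at distinct times $t\ge n_0$. Choose $n_0$ so large that $C_0\sum_{t\ge n_0}\lambda^{t/2}\le1/8$. By induction over the steps of the procedures above, all errors stay at most $1/8$.

\textbf{Time:} Since $F_{k+1}\le2F_k$, a clock that is running at time $t$ has its next tick by time $2t$. Each instruction waits for a bounded number of ticks and further steps. So it multiplies the current time by at most a constant.
\end{proof}

\subsection{Second Stage: Stacks}
We store a stack as a number whose sign is decided by its leading digit, in the manner of Siegelmann and Sontag \cite{SS95}. They push and pop by rescaling this number. Here the number stays at its scale and the head moves.

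\begin{lemma}\label{lem:stack}
For every multitape Turing machine $M$, there is a program that has a legal execution on every input and computes the same partial function as $M$. If $M$ halts after $\tau$ steps, the program uses $O(T+\tau+1)$ instructions.
\end{lemma}
\begin{proof}
\textbf{Stacks:} Put $B=\beta^\ell\ge4$. A binary stack $a_1\dotsm a_m$, with $a_m$ on top, is represented by a variable $R=\sum_{i=1}^m(2a_i-1)B^i$ and a head at position $\ell m$. For $m\geq1$, the lower terms sum to at most $B^m/3$ in absolute value. So $|R|\ge2/3$, and a \textsc{Test} returns $a_m$. To pop, add $-(2a_m-1)\beta^j$ to $R$ and move the head down $\ell$ times. To push $a$, move the head up $\ell$ times and add $(2a-1)\beta^j$. We encode larger alphabets by blocks of bits and begin each stack with a bottom marker, so an empty stack is never read.

\textbf{Finding the end of the input:} Take a separate head, and keep its position modulo $\ell$ in the finite control. Put $\eta=\frac{\beta+1}{2(\beta-1)}$. Then
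\[
E-\eta\beta^j\ge\beta^j/2\quad\text{for }j<T,\qquad E-\eta\beta^T=-\beta^T/2 .
\]
So the program can legally decide whether $j=T$ by subtracting $\eta\beta^j$ from $E$, testing $E$, and adding $\eta\beta^j$ back. It moves the head up until $j=T$, and pushes one token on a stack for each move.

\textbf{Reading the input:} While a token remains, the program pops it and moves the head down, to position $j$ say. It tests $I_{j\bmod\ell}$. All terms of this variable with exponent greater than $j$ have already been removed. The remaining exponents are $\ell$ apart, so the variable has the sign of $2\xi_j-1$ and absolute value at least $\frac23\beta^j$. The program thus learns $\xi_j$. It subtracts $(2\xi_j-1)\beta^j$ from the variable and pushes $\xi_j$ on another stack.

After $O(T+1)$ instructions this stack holds $\xi$, with $\xi_0$ on top. The program now simulates each tape of $M$ by two stacks, using $O(1)$ instructions per step. If $M$ halts, the program emits the output of $M$ and halts.
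\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:stack} turns $M$ into a program. Theorem \ref{thm:program} turns the program into a register machine, and Lemma \ref{lem:machine} turns that machine into a network with parameters in $V$. If $M$ does not halt, $\ye$ never fires. Otherwise it fires by time $C^{O(T+\tau+1)}(T+1)+1=2^{O(T+\tau)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
A multitape Turing machine computes each of the three functions in $O(T+1)$ steps, since incrementing a binary counter takes constant amortized time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:undec}]
Take $M$ with an undecidable halting set, and give its program an extra head that is never moved. The first claim follows from Theorem \ref{thm:main}.

If $M$ halts, all registers are eventually fed $0$ and tend to $0$ monotonically. So the test results, the views and the spikes of all neurons are eventually constant. If $M$ does not halt, the extra clock runs forever and ticks exactly at the Fibonacci times from $n_0$ on. The firing pattern at time $t$ determines the view, and hence whether $t$ is such a tick. So the pattern is not eventually periodic.
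\end{proof}

\section{Time Lower Bound for Replay}
Each \textsc{Add} or \textsc{Move} in our simulation multiplies the elapsed time by a constant. In this section we show that, for algebraic leaks, no choice of real parameters avoids exponential time.

Intuitively, once the input has ended, each neuron can only compare its stored potential with a sequence of cut points. To search efficiently it needs cut points that are close together. The difference of two cut points is a sum over the inputs received between them, and short sums can take only a few orders of magnitude.

Fix an algebraic $\lambda$ and a network with $n$ non-input neurons. Constants in this section depend on the network, and logarithms are to base $2$. Put $P_z^{(t)}=v_z^{(t)}-1$. Then
\begin{equation}\label{eq:P}
P_z^{(0)}=-1,\qquad P_z^{(t)}=\lambda P_z^{(t-1)}+d_z^{(t)},\qquad z^{(t)}=\Theta\bigl(P_z^{(t)}\bigr),
\end{equation}
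where $d_z^{(t)}$ is determined by the spikes at time $t-1$. All these numbers lie in a fixed finite set $D$. Let $h=|D|$. For $J\ge1$, let $\mathcal B_J$ be the set of nonzero numbers of the form $\sum_{d\in D}d\,Q_d(\lambda)$, where each $Q_d$ is a polynomial of degree less than $J$ with coefficients in $\{-1,0,1\}$.

We use Liouville's inequality \cite[Section 3.5]{Wal00}. If $\lambda$ has degree $g$ and Mahler measure $M_\lambda$, and $Q$ is an integer polynomial with $Q(\lambda)\ne0$, then $|Q(\lambda)|\ge\|Q\|_1^{1-g}M_\lambda^{-\deg Q}$. Here $\|Q\|_1$ is the sum of the absolute values of the coefficients.

\begin{lemma}\label{lem:scales}
There is a constant $C_1$ such that, for every $J\ge1$, the set $\{\log|a|:a\in\mathcal B_J\}$ is covered by $h$ intervals of length $C_1J$.
\end{lemma}
\begin{proof}
Take $a_0,\dotsc,a_h\in\mathcal B_J$ with $|a_0|\ge\dotsb\ge|a_h|$. The corresponding $h+1$ nonzero vectors $(Q_d(\lambda))_{d\in D}\in\mathbb R^h$ are linearly dependent. Apply Cramer's rule to a minimal dependent subfamily. This gives a nontrivial relation $\sum_i m_ia_i=0$ in which each nonzero $m_i$ is, up to sign, a minor of the matrix formed by these vectors.

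Such a minor equals $Q(\lambda)$ for an integer polynomial $Q$ with $\deg Q\le hJ$ and $\|Q\|_1\le h!J^h$. By Liouville's inequality, each nonzero $|m_i|$ lies between $2^{-O(J)}$ and $h!J^h$. Let $i$ be the first index with $m_i\ne0$. Then $i<h$, and $|a_i|\le2^{C_1J}|a_{i+1}|$ for a suitable constant $C_1$.

So the finite set in the statement has no $h+1$ points with pairwise distances greater than $C_1J$. Covering it greedily from the top uses at most $h$ intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t'\ge1$ be the worst-case time on inputs of length $T\ge1$. Since the function is injective, the spikes at times $T+1,\dotsc,T+t'$ determine the input. We will encode these spikes with few bits.

\textbf{Queries:} Let $X_z(\xi)=P_z^{(T+1)}$ on input $\xi$. By \eqref{eq:P}, for any two inputs of length $T$,
\begin{equation}\label{eq:diff}
X_z(\xi)-X_z(\xi')\in\mathcal B_{T+1}\cup\{0\}.
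\end{equation}
For $0\le s<t'$, neuron $z$ fires at time $T+1+s$ if and only if
\[
X_z(\xi)>c_z(s),\qquad\text{where}\quad c_z(s)=-\sum_{k=1}^sd_z^{(T+1+k)}\beta^k .
\]
We call this the \emph{query} $(s,z)$, and $c_z(s)$ its \emph{cut}. Order the queries by $s$ and then by $z$. The input neurons are silent from time $T+1$ on, so each cut is determined by the earlier answers.

Fix $\xi$. At any point in this order, the \emph{survivors} are the inputs of length $T$ that have given the same answers as $\xi$ so far. A query is \emph{splitting} if the survivors do not all give it the same answer.

Fix also $z$. Let its splitting queries occur at $s_1<s_2<\dotsb$, with cuts $c_1,c_2,\dotsc$. Each $c_m$ lies in the convex hull of the values $X_z$ of the survivors at that point. The cuts are distinct, since a repeated comparison cannot split. For $m\ge2$, define the \emph{scale} $e_m=\lfloor\log|c_m-c_{m-1}|\rfloor$. Note that
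\begin{equation}\label{eq:block}
\lambda^{s_m}(c_m-c_{m-1})\in\mathcal B_{s_m-s_{m-1}}.
\end{equation}

Call $m\ge2$ a \emph{turn} if the answers to splitting queries $m-1$ and $m$ differ. After a turn $m$, the values $X_z$ of all survivors lie in the closed interval between $c_{m-1}$ and $c_m$. So do all later cuts $c_{m'}$, and therefore $e_{m'}\le e_m$ for $m'>m$.

For $m\ge2$, let $m^+$ be the first turn with $m^+\ge m$. Call $m$ \emph{marked} if $m^+$ exists and $e_m=e_{m^+}$. Every turn is marked, and the scales of the marked indices are non-increasing.

\textbf{There are few marked indices:} Let $J\le t'$ be a power of two, and list the marked $m$ with $J\le s_m-s_{m-1}<2J$. Along this list, $s_m$ increases by at least $J$ at each step, and $e_m$ does not increase. So $\log|\lambda^{s_m}(c_m-c_{m-1})|$ drops by at least $kJ\log\beta-1$ over any $k$ steps. By \eqref{eq:block} and Lemma \ref{lem:scales}, these logarithms lie in $h$ intervals of length $2C_1J$. Hence the list has $O(1)$ entries. Summing over $J$, the number of marked indices is at most
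\[
N=\lceil C_2\log(2t')\rceil
\]
for a constant $C_2\ge1$.

\textbf{Most turns use one of $O(T)$ scales:} By Lemma \ref{lem:scales}, there is a set $\Lambda$ of $O(T)$ integers, made up of at most $h$ intervals, that contains $\lfloor\log|a|\rfloor$ for all $a\in\mathcal B_{T+1}$. Call a turn \emph{regular} if its scale is in $\Lambda$, and \emph{exceptional} otherwise.

Suppose that the scale of turn $m$ lies in a maximal interval $H$ of $\mathbb Z\setminus\Lambda$. Let $\Delta\le|c_m-c_{m-1}|$ be the diameter of the values $X_z$ of the survivors just after this turn. If $\Delta=0$, then $z$ has no further splitting query. Otherwise \eqref{eq:diff} gives $\lfloor\log\Delta\rfloor\in\Lambda$, so this integer lies below $H$. The cuts $c_{m+1},c_{m+2},\dotsc$ are within $\Delta$ of each other, so $e_{m'}$ lies below $H$ for all $m'\ge m+2$. Thus each $H$ accounts for at most two turns, and there are at most $2h+2$ exceptional turns.

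\textbf{Encoding:} For each neuron $z$, record the answer to its first splitting query, if there is one, and then one entry for each turn, in order. For an exceptional turn $m$, the entry is the time $s_m$. For a regular turn $m$, it is the pair $(e_m,k_m)$, where $k_m\geq1$ is the number of marked indices $i$ with $i^+=m$.

These records determine all the answers. A decoder who knows the network and $T$ goes through the queries in order and keeps track of the survivors. If a query is not splitting, its answer is forced. At splitting query $m\ge2$ of neuron $z$, the decoder can compute $e_m$, and it looks at the next unused entry for $z$. If this entry is a time, then $m$ is a turn exactly when $s_m$ equals that time. If it is a pair $(e,k)$, then $m$ is a turn exactly when it is the $k$th index of scale $e$ since the previous turn (or since index $1$, if there was none). If no entry is left, then $m$ is not a turn. Knowing whether $m$ is a turn gives the answer. So the records determine $\xi$.

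It remains to count the possible records of one neuron. There are at most
\begin{itemize}
\item $3$ choices for the first answer or its absence;
\item $2^{N+1}$ patterns of regular and exceptional turns;
\item $(t')^{2h+2}=2^{O(N)}$ choices for the exceptional times, given the pattern;
\item $2^N$ choices for the $k_m$, which are positive integers with sum at most $N$;
\item $\binom{|\Lambda|+N}{N}$ choices for the regular scales, which form a non-increasing sequence in $\Lambda$ of length at most $N$.
\end{itemize}
Therefore
\[
2^T\le\left(2^{O(N)}\binom{|\Lambda|+N}{N}\right)^{n},\qquad\text{and so}\qquad \frac TN=O\Bigl(\log\Bigl(2+\frac TN\Bigr)\Bigr).
\]
This forces $T/N=O(1)$, that is, $\log(2t')=\Omega(T)$. The matching upper bound for Replay is Corollary \ref{cor:count}.
\end{proof}

\section{Discussion and Future Directions}
With exact real weights and reset by subtraction, decay does not stop a fixed circuit from computing any computable function of its input. For algebraic leaks, its cost appears in the time: recovering a spike train of length $T$ from the potentials takes $2^{\Theta(T)}$ steps.

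The counters of Lynch and Wang \cite{LW19} and of Hitron and Parter \cite{HP19} use $O(\log T)$ memoryless neurons and answer in time $1$ and $O(\log T)$ respectively. Our counter has a size that does not depend on $T$. In exchange it is exponentially slower, needs an end signal and gives its answer serially.

Turing completeness is known for several other neural models. Siegelmann and Sontag \cite{SS95} use neurons that transmit real numbers, and they pop a stack by amplifying such a number. \v S\'ima \cite{Sim20} shows that three analog neurons are enough when binary neurons are added. Maass \cite{Maa96} uses spiking neurons in continuous time and stores numbers in the time differences between spikes. Without decay, one can use potentials as the counters of a Minsky machine \cite{Min67}. The model \eqref{eq:model} has no real-valued messages, no continuous spike times and no potential that persists. The mathematical work closest to it has emphasized periodic behavior. Cessac \cite{Ces08} shows that discrete-time leaky networks with reset to zero are generically periodic. Laurent and Nogueira \cite{LN18} show that a single contracted rotation with algebraic parameters has a rational rotation number. The existence of aperiodic orbits for special parameters is classical, and Lemmas \ref{lem:orbit} and \ref{lem:best} are not new. To our knowledge, using such an orbit to write at a past time, and moving that time, are new.

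Our parameters involve the number $\rho$, which is transcendental for algebraic $\lambda$ (see \cite[Section 2]{LN18}). Some irrational parameter is necessary in general. Suppose that $\lambda=1/q$ for an integer $q\ge2$ and that all parameters are rational. After scaling, the numbers $d$ in \eqref{eq:P} are integers. Then $\lceil P/q+d\rceil=\lceil\lceil P\rceil/q\rceil+d$, and the bounded integer $\lceil P\rceil$ determines the spike. So the network is a finite automaton and cannot compute TSC. At $\lambda=1/2$, allowing the single computable constant $\rho$ therefore takes the model from finite automata to Turing machines.

Several questions remain. Theorem \ref{thm:lower} does not apply to TSC, whose answer has only $O(\log T)$ bits. Can a fixed leaky network count in polynomial time? The theorem also says nothing about transcendental leaks, or about the dependence on $\tau$ when $\tau$ is much larger than $T$.

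Finally, our networks work with differences of potential that shrink exponentially in time, so the analysis does not survive noise of any fixed size or any rounding of $\rho$. It would be interesting to determine how long a spike train $n$ leaky neurons can count when their parameters and potentials are accurate to a given number of bits.

\end{document}
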